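\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tnu}{\tilde{\nu}_{\gamma,\sigma}}
\newcommand{\tih}{\tilde{h}_{\gamma,\sigma}}

\title[The weak limit of rescaled $\beta$-Jacobi ensembles]{A short proof of the weak limit of rescaled $\beta$-Jacobi ensembles when $\beta n\to\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $\beta$-Jacobi ensembles of size $n$ whose parameters $p_1,p_2\ge n$ and $\beta>0$ satisfy $n/p_1\to\gamma$, $p_1/p_2\to\sigma<\infty$ and $\beta n\to\infty$. We give a short proof of the theorem of Ma, Mao and Wang that the rescaled empirical measure converges weakly, almost surely, to a modified Wachter law. The probabilistic part consists of one integration by parts in the joint density, followed by the Cauchy--Schwarz inequality, and it treats the Wachter, Marchenko--Pastur and semicircle regimes together. The same identity shows that the condition $\beta n\to\infty$ is necessary for this limit.
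\end{abstract}
\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60F15

\section{Introduction}

For an integer $n\ge1$ and real numbers $\beta>0$ and $p_1,p_2\ge n$, the $\beta$-Jacobi ensemble is the random point $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$ of $[0,1]^n$ with density proportional to
\begin{equation}\label{density}
\prod_{1\le i<j\le n}|x_i-x_j|^{\beta}\prod_{i=1}^n x_i^{\beta'(p_1-n+1)-1}(1-x_i)^{\beta'(p_2-n+1)-1},\qquad \beta'=\frac\beta2 .
\end{equation}
For $\beta=1,2,4$ and integers $p_1,p_2$, it describes the eigenvalues of $(W_1+W_2)^{-1}W_1$, where $W_1,W_2$ are independent real, complex or quaternion Wishart matrices. For general $\beta$ it is a log-gas at inverse temperature $\beta$ (see \cite{Forrester}). Throughout, $p_1$, $p_2$ and $\beta$ may depend on $n$.

The empirical measure of this ensemble has been studied by several methods, going back to Wachter \cite{Wachter} in the real case. The tridiagonal model of Killip and Nenciu \cite{KN} gives access to every $\beta>0$. It was used by Dette and Nagel \cite{DN} and by Nagel \cite{Nagel}, who allowed the parameters to grow faster than $n$. The Marchenko--Pastur and semicircle laws then appear after rescaling.

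Ma \cite{Ma} brought these regimes under the single scaling
\begin{equation}\label{scaling}
Y_i=\frac{(p_1+p_2)\lambda_i-p_1}{\sqrt{np_1}},\qquad L_n=\frac1n\sum_{i=1}^n\delta_{Y_i}.
\end{equation}
When $n/p_1\to\gamma$, $p_1/p_2\to\sigma<\infty$ and $\beta n\gg\log n$, the large deviation principle of \cite{Ma} shows that $L_n$ tends to the probability measure $\tnu$ with density
\begin{equation}\label{limit}
\tih(x)=\begin{cases}
\frac{\sigma\sqrt\gamma}{1+\sigma}\,h_{\gamma,\sigma}\!\left(\frac{\sigma}{1+\sigma}(1+\sqrt\gamma x)\right), & 0<\gamma\sigma\le1;\\[3pt]
\sqrt\gamma\,h_\gamma(1+\sqrt\gamma x), & \sigma=0,\ 0<\gamma\le1;\\[3pt]
\frac{1+\sigma}{2\pi}\sqrt{\left(\frac4{1+\sigma}-x^2\right)_+}, & \gamma=0,\ \sigma\ge0.
\end{cases}
\end{equation}
In this formula $t_+=\max(t,0)$, and
$$
h_{\gamma,\sigma}(u)=\frac{1+\sigma}{2\pi\gamma\sigma}\,\frac{\sqrt{((u-u_1)(u_2-u))_+}}{u(1-u)},\qquad
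h_\gamma(u)=\frac{\sqrt{((u-\gamma_1)(\gamma_2-u))_+}}{2\pi\gamma u}
$$
are the classical Wachter and Marchenko--Pastur probability densities, with endpoints
$$
u_{1,2}=\frac{\sigma}{(1+\sigma)^2}\left(\sqrt{1+\sigma-\gamma\sigma}\mp\sqrt\gamma\right)^2,\qquad \gamma_{1,2}=(1\mp\sqrt\gamma)^2 .
$$

Ma, Mao and Wang \cite[Theorem 1]{MMW} weakened the temperature condition to $\beta n\to\infty$. Their argument uses the tridiagonal model, tail and moment estimates for beta variables, a convergence theorem for spectral measures, and a comparison of the spectral measure with $L_n$. More recently, Wang and Zeng \cite[Theorem 1.1 and Example 2]{WZ} obtained the large deviation principle for $L_n$ when $\beta n\to\infty$, using logarithmic potential theory and Selberg's integral. This also yields the convergence. Our purpose is to prove the result directly from \eqref{density}, with none of these tools.

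\begin{thm}\label{main}
Let $\boldsymbol\lambda$ be the $\beta$-Jacobi ensemble \eqref{density} with $p_1,p_2\ge n$, and define $L_n$ by \eqref{scaling}. Assume
$$
({\bf H}):\qquad \frac n{p_1}\to\gamma\in[0,1],\qquad \frac{p_1}{p_2}\to\sigma\in[0,\infty),\qquad \beta n\to\infty .
$$
Then, with probability one, $L_n$ converges weakly to the law $\tnu$ with density \eqref{limit}. This holds however the ensembles of different sizes are realized on a common probability space.
\end{thm}

\begin{rmk}
Since $p_2\ge n$, condition {\bf H} forces $\gamma\sigma\le1$. So Theorem \ref{main} is \cite[Theorem 1]{MMW} together with the endpoint $\gamma\sigma=1$, which \cite{WZ} also allows. No rate is imposed on $\beta n\to\infty$. In comparison, the almost sure limits in \cite[Lemma 6]{MMW} carry summability hypotheses that do not follow from {\bf H} when, for instance, $\beta n=\log\log n$. The series needed below is $\sum_n(\beta n^2)^{-2}$, which always converges under {\bf H}.
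\end{rmk}

\begin{rmk}[Sources of the method]
The identity we use is a loop equation, as in Johansson \cite{Johansson}. Integration by parts against the weight \eqref{density} is Aomoto's method \cite{Aomoto}, from which Forrester, Rahman and Witte \cite{FRW} derived the Jacobi loop equations. The closest precedent for our estimate is due to Bourgade, Mody and Pain \cite[Section 2.2]{BMP}. Inspired by Lee and Schnelli \cite{LS}, they test the loop equation against powers of the quadratic expression that it controls. See \cite{DLP} for a version with varying $\beta$, and Chatterjee \cite{Chatterjee} for moment bounds of the same self-bounding type.

The local laws of \cite{BMP,DLP} concern a fixed potential on the line and use a priori concentration around the equilibrium measure. Here no a priori estimate is needed. We choose a vector field that vanishes at both hard edges, so that the equation closes exactly, with coefficients that are bounded in all three regimes. We also keep the term of order $1/(\beta n)$ inside the quantity being estimated, so that it never has to be summed over $n$.
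\end{rmk}

Section 2 contains the whole proof of Theorem \ref{main}. In Section 3 we show that the condition $\beta n\to\infty$ cannot be weakened.

\section{Proof of Theorem \ref{main}}

We begin with two textbook facts and with a single formula for the three densities in \eqref{limit}.

\subsection{Stieltjes transform and the limiting density}
Write $\langle\mu,f\rangle=\int f\,d\mu$ and $\C_+=\{z\in\C:\im z>0\}$. The Stieltjes transform of a finite positive measure $\mu$ on $\R$ is the continuous function
$$
G_\mu(z)=\int\frac{\mu(dx)}{z-x},\qquad z\in\C_+ .
$$
We use the following facts (see \cite[Section 2.4]{AGZ}).
\begin{itemize}
\item \emph{Helly's theorem.} Every sequence of probability measures on $\R$ has a subsequence that converges vaguely, that is, against continuous functions vanishing at infinity, to a measure of mass at most one. If the limit has mass one, the convergence is weak.
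\item \emph{Stieltjes inversion.} As $\varepsilon\downarrow0$, the positive measures $-\pi^{-1}\im G_\mu(x+\ii\varepsilon)\,dx$ converge weakly to $\mu$.
\end{itemize}

Set
$$
q(x)=(1+\sqrt\gamma x)(1-\sigma\sqrt\gamma x),\qquad \ell(x)=(1+\sigma)x+q'(x),\qquad c=1+\sigma-\gamma\sigma,
$$
and
$$
\Delta(x):=4cq(x)-\ell(x)^2=4c-\big((1+\sigma)x-(1-\sigma)\sqrt\gamma\big)^2 .
$$
Since $c\ge1$, we have $q>0$ wherever $\Delta>0$. In all three cases, \eqref{limit} reads
\begin{equation}\label{unified}
\tih(x)=\frac{\sqrt{\Delta(x)_+}}{2\pi|q(x)|}\qquad\text{whenever }q(x)\ne0 .
\end{equation}
Indeed, in the first case $u=\frac{\sigma}{1+\sigma}(1+\sqrt\gamma x)$ satisfies
$$
u(1-u)=\frac{\sigma q(x)}{(1+\sigma)^2},\qquad (u-u_1)(u_2-u)=\frac{\gamma\sigma^2\Delta(x)}{(1+\sigma)^4}.
$$
In the second, $u=1+\sqrt\gamma x=q(x)$ satisfies $(u-\gamma_1)(\gamma_2-u)=\gamma\Delta(x)$. In the third, $q=1$ and $\Delta(x)=4(1+\sigma)-(1+\sigma)^2x^2$.

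\subsection{Weak limit of the empirical measure}
We need two lemmas. The first says that the Stieltjes transform of $L_n$ asymptotically solves a quadratic equation.

\begin{lem}\label{loop}
Assume {\bf H}, fix $z\in\C_+$ and put $G_n=G_{L_n}(z)$. Then
$$
q(z)G_n^2-\ell(z)G_n+c\to0\qquad\text{almost surely.}
$$
\end{lem}

\begin{proof}
Let $a_n=\sqrt{n/p_1}$ and $b_n=\sqrt{np_1}/p_2$, and set
$$
q_n(x)=(1+a_nx)(1-b_nx),\qquad \ell_n(x)=\Big(1+\frac{p_1}{p_2}\Big)x+\Big(1-\frac1n\Big)q_n'(x).
$$
By {\bf H}, the coefficients of $q_n$ and $\ell_n$ converge to those of $q$ and $\ell$. Since $\lambda_i$ and $1-\lambda_i$ are constant multiples of $1+a_nY_i$ and $1-b_nY_i$, the density of $(Y_1,\dots,Y_n)$ on $I^n$, where $I=[-1/a_n,1/b_n]$, is
$$
\rho(y)=\frac1Z\prod_{i<j}|y_i-y_j|^\beta\prod_{i}\frac{w(y_i)}{q_n(y_i)},
$$
with $w(x)=(1+a_nx)^{\beta'(p_1-n+1)}(1-b_nx)^{\beta'(p_2-n+1)}$ and a normalizing constant $Z$. From $p_1a_n=p_2b_n$ and $a_nb_n=n/p_2$ we get $q_nw'/w=-\beta'n\,\ell_n$.

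\smallskip
\emph{Step 1: an exact identity.} We regard $L_n$ and $G_n$ as functions of $y$. Put $r(x)=1/(z-x)$ and $v=q_nr$, and define, for almost every $y\in I^n$,
$$
A_n=\frac1{\beta'n^2\rho}\sum_{i=1}^n\partial_i\big(v(y_i)\rho\big).
$$
The function $v(y_i)\rho$ is an integrable function of $(y_j)_{j\ne i}$ multiplied by
\begin{equation}\label{factor}
r(y_i)\,w(y_i)\prod_{j\ne i}|y_i-y_j|^\beta .
\end{equation}
Taking the logarithmic derivative of \eqref{factor}, using $r'=r^2$, and symmetrizing in $i$ and $j$, we obtain
$$
A_n=\frac{\langle L_n,q_nr^2\rangle}{\beta'n}-\langle L_n,\ell_nr\rangle+\frac1{n^2}\sum_{i\ne j}\frac{v(y_i)-v(y_j)}{y_i-y_j}.
$$
Division of the polynomials $\ell_n$ and $q_n$ by $z-x$ gives
$$
\ell_n(x)r(x)=\ell_n(z)r(x)-\ell_n',\qquad \frac{v(x)-v(t)}{x-t}=q_n(z)r(x)r(t)+\frac n{p_2},
$$
where $\ell_n'=1+(p_1-2n+2)/p_2$ is the slope of $\ell_n$. Hence
\begin{equation}\label{exact}
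A_n=q_n(z)G_n^2-\ell_n(z)G_n+c_n+\langle L_n,e_n\rangle,
\end{equation}
where
$$
c_n=1+\frac{p_1-n+1}{p_2}\to c,\qquad e_n(x)=\Big(\frac{q_n(x)}{\beta'n}-\frac{q_n(z)}n\Big)r(x)^2 .
$$
In particular, $A_n$ extends to a smooth function on the compact cube $I^n$.

For every smooth $F:I^n\to\C$, integration by parts yields
\begin{equation}\label{ibp}
\E[A_nF]=-\frac1{\beta'n^2}\,\E\sum_{i=1}^nv(Y_i)\,\partial_iF .
\end{equation}
This is valid for every $\beta>0$, even if $\rho$ is unbounded. Indeed, \eqref{factor} is a smooth function times a product of \emph{positive} powers of distances from $y_i$ to points of $I$. So it is absolutely continuous in $y_i$ and, for fixed $n$, its total variation on $I$ is bounded uniformly in the other variables. Thus $\partial_i(v(y_i)\rho)$ is integrable and Fubini's theorem applies. There is no boundary term, because $w$ vanishes at both ends of $I$.

\smallskip
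\emph{Step 2: the fourth moment.} Below, $C$ denotes constants that do not depend on $n$, $x$ or $y$. The function $(1+|x|)|r(x)|$, the coefficients of $q_n$ and $\ell_n$, and the sequence $1/(\beta n)$ are all bounded. Therefore $|G_n|\le C$ and, for all $x\in\R$,
$$
|e_n(x)|\le\frac C{\beta n}+\frac Cn,\qquad |v(x)|\le C(1+|x|),\qquad |r'(x)|+|e_n'(x)|\le\frac C{1+|x|}.
$$
Differentiating \eqref{exact}, we find
$$
|v(y_i)\,\partial_iA_n|=\frac{|v(y_i)|}n\,\Big|\big(2q_n(z)G_n-\ell_n(z)\big)r'(y_i)+e_n'(y_i)\Big|\le\frac Cn .
$$
Now take $F=A_n\overline{A_n}^{\,2}$ in \eqref{ibp}. Since $|\partial_iF|\le3|A_n|^2|\partial_iA_n|$, we get
$$
\E|A_n|^4\le\frac C{\beta n^2}\,\E|A_n|^2\le\frac C{\beta n^2}\big(\E|A_n|^4\big)^{1/2},
$$
and so
$$
\E|A_n|^4\le\frac C{(\beta n^2)^2}\le\frac C{n^2}.
$$
Thus $\sum_n|A_n|^4$ has finite expectation, and $A_n\to0$ almost surely. As $e_n\to0$ uniformly and $G_n$ is bounded, the lemma follows from \eqref{exact}.
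\end{proof}

The second lemma says that the quadratic equation determines the measure.

\begin{lem}\label{unique}
Let $\mu$ be a positive measure on $\R$ of mass at most one. If
\begin{equation}\label{quadratic}
qG_\mu^2-\ell G_\mu+c=0\qquad\text{on }\C_+,
\end{equation}
then $\mu=\tnu$.
\end{lem}

\begin{proof}
Completing the square shows that $W=G_\mu-\ell/(2q)$ satisfies $W^2=-\Delta/(4q^2)$. The rational functions $\ell/(2q)$ and $\Delta/(4q^2)$ are continuous near $U=\{x\in\R:q(x)\ne0\}$ and real on $U$. Moreover $2(\im W)^2=|W^2|-\operatorname{Re}(W^2)$. Hence, as $\varepsilon\downarrow0$,
$$
-\im G_\mu(x+\ii\varepsilon)=|\im G_\mu(x+\ii\varepsilon)|\longrightarrow\frac{\sqrt{\Delta(x)_+}}{2|q(x)|}
$$
uniformly on compact subsets of $U$. By Stieltjes inversion and \eqref{unified}, the measures $\mu$ and $\tnu$ agree on $U$. The complement of $U$ has at most two points, so $\mu(U)=\tnu(U)=1$. Thus $\mu$ has no mass outside $U$.
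\end{proof}

The theorem now follows by compactness.

\begin{proof}[\bf Proof of Theorem \ref{main}]
With probability one, the convergence in Lemma \ref{loop} holds simultaneously for all $z$ in a countable dense subset of $\C_+$. Fix such an outcome. By Helly's theorem, any subsequence of $(L_n)$ has a further subsequence that converges vaguely to a measure $\mu$ of mass at most one. Along it $G_{L_n}(z)\to G_\mu(z)$ for every $z\in\C_+$, because $x\mapsto1/(z-x)$ vanishes at infinity. So \eqref{quadratic} holds on the dense subset, and by continuity on all of $\C_+$. Lemma \ref{unique} gives $\mu=\tnu$. This measure has mass one, so the convergence is weak. Since the first subsequence was arbitrary, $L_n\to\tnu$ weakly.
\end{proof}

\section{Necessity of the condition \texorpdfstring{$\beta n\to\infty$}{on the temperature}}

When $\beta n$ has a finite limit and the exponents of $x_i$ and $1-x_i$ in \eqref{density} are fixed, Trinh and Trinh \cite{TT} found a different limiting law, related to associated Jacobi polynomials. The identities of Section 2 give a general converse to Theorem \ref{main}.

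\begin{thm}\label{converse}
Let $p_1,p_2\ge n$ satisfy $n/p_1\to\gamma\in[0,1]$ and $p_1/p_2\to\sigma\in[0,\infty)$. If $L_n$ converges weakly to $\tnu$ in probability, then $\beta n\to\infty$.
\end{thm}

\begin{proof}
The proof of Theorem \ref{main}, applied with $\beta=2$, shows that $\tnu$ satisfies \eqref{quadratic}. Fix $z\in\C_+$. For the given sequence $\beta$, the hypothesis and bounded convergence then give
$$
\E\big[q_n(z)G_n^2-\ell_n(z)G_n+c_n\big]\to0 .
$$
The identities \eqref{exact} and \eqref{ibp} hold for every $\beta>0$, and the choice $F=1$ gives $\E A_n=0$. Therefore $\E\langle L_n,e_n\rangle\to0$. Since $q_n(z)r^2/n\to0$ uniformly, this means that
\begin{equation}\label{bias}
\frac1{\beta'n}\,\E\langle L_n,q_nr^2\rangle\to0 .
\end{equation}
The functions $q_nr^2$ converge uniformly on $\R$ to the bounded continuous function $qr^2$, so $\E\langle L_n,q_nr^2\rangle\to\langle\tnu,qr^2\rangle$. This limit is nonzero for $z=\ii t$ with $t$ large, because $z^2\langle\tnu,qr^2\rangle\to\langle\tnu,q\rangle>0$ as $t\to\infty$. For such a $z$, \eqref{bias} forces $\beta n\to\infty$.
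\end{proof}

\end{document}
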